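\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bisim}{\leftrightarroweq}
\newcommand{\can}[2]{\llfloor #1 \rrfloor^{\star}_{#2}}
\newcommand{\cls}[1]{\llbracket #1 \rrbracket}
\newcommand{\Wmax}{W^{\max}}
\newcommand{\md}{\mathit{md}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}

\title{Canonical Bounded Contractions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth-bounded epistemic planner of Bolander, Burigana and Montali rests on a theorem about finite Kripke models over finitely many atoms and agents. It says that the canonical $b$-contraction of a state is $b$-bisimilar to it, has the fewest worlds and edges among all such states, and is the same for any two $b$-bisimilar states. We give a short, self-contained proof. We read the contraction off $b+1$ sets that are invariant under $b$-bisimulation. Minimality, which previously depended on a separate paper, then follows because contracting never enlarges a state. We also derive the guarantees of the planner: soundness, completeness for large enough bounds, and the $(b{+}1)$-fold exponential time bound. The last assumes that the search keeps one node per state and that its order on signatures can be evaluated in polynomial time.
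\end{abstract}

\section{Introduction}

\emph{Epistemic planning} based on dynamic epistemic logic (DEL) represents states by Kripke models, and its plan existence problem is undecidable (Bolander and Andersen 2011). An agent that reasons only to modal depth $b$ may replace a state by any $b$-bisimilar one. Yu, Wen, and Liu (2013) used the quotient by $b$-bisimilarity for this purpose, but that quotient need not be minimal. The \emph{rooted $b$-contractions} of Bolander and Burigana (2024) are minimal, but they depend on how the worlds are ordered.

Bolander, Burigana, and Montali (2025), henceforth BBM, removed this dependence with their \emph{canonical $b$-contractions} and built a planner on them. Their central result is that these contractions are minimal and that they coincide exactly for $b$-bisimilar states (Theorems~2 and~3 of the extended conference version, whose numbering we use). They obtain minimality by transferring the proof for rooted contractions, which treats $b$-bisimilarity, world minimality and edge minimality in turn. They then prove identity by matching the worlds, edges and labels of two contractions. We know of no other proof.

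We reverse this order. The worlds of the contraction fall into \emph{layers}, each of which is a difference of two $b$-bisimulation invariants, and the layers determine the whole contraction. This gives identity. Minimality then needs no lower-bound argument: if $t$ is $b$-bisimilar to $s$, the contraction of $s$ \emph{is} the contraction of $t$, and so is no larger than $t$.

Our contribution is threefold:
1.~We prove the central result, for BBM's construction unchanged, directly from the definitions (Theorem~\ref{th:main}).
2.~We obtain the minimality of rooted contractions as a corollary.
3.~We derive the soundness, completeness and complexity of the planner (BBM's Theorems~4--6), the last under the two implementation assumptions stated in Theorem~\ref{th:complexity}.

\section{Preliminaries}

Section~\ref{sec:contr} uses only the definitions of states and bisimulations from this section.

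\paragraph{Dynamic Epistemic Logic}
Fix a finite set $\mathcal P$ of atoms and a finite non-empty set $\mathcal{AG}$ of agents. A \emph{state} $s=((W,R,L),w_d)$ consists of a finite set $W$ of worlds, a relation $R_i\subseteq W\times W$ of \emph{$i$-edges} for each agent $i$, a labelling $L:W\to 2^{\mathcal P}$, and an \emph{actual world} $w_d\in W$. Formulas are built from atoms with $\neg$, $\wedge$ and $\Box_i$, and have their usual Kripke semantics. The \emph{modal depth} $\md(\phi)$ is the nesting depth of boxes in $\phi$.

An \emph{action} $\alpha$ has a finite set of events with relations $Q_i$, an actual event $e_d$, and formulas $\pre(e)$ and $\post(e,p)$ for each event $e$ and atom $p$. The largest modal depth of these formulas is $\md(\alpha)$. The action is \emph{applicable} in $s$ if $s\models\pre(e_d)$. In that case the \emph{product update} $s\otimes\alpha$ has as worlds the pairs $(w,e)$ with $w\models\pre(e)$, and its actual world is $(w_d,e_d)$. There is an $i$-edge from $(w,e)$ to $(v,f)$ iff $wR_iv$ and $eQ_if$, and the label of $(w,e)$ is $\{p\mid w\models\post(e,p)\}$.

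\paragraph{Epistemic Planning}
A \emph{planning task} $T=(s_0,\mathcal A,\phi_g)$ consists of a state, a finite set of actions and a goal formula. A \emph{plan from} $s$ is a sequence $\pi$ of actions of $\mathcal A$ that can be applied in turn from $s$ and whose result $s\otimes\pi$ satisfies $\phi_g$. A \emph{solution} is a plan from $s_0$.

\paragraph{Bisimulations}
Worlds $x,x'$, possibly of different states, are \emph{$h$-bisimilar}, written $x\bisim_h x'$, if there are relations $Z_h\subseteq\dots\subseteq Z_0$ with $(x,x')\in Z_h$ such that:
\begin{itemize}
\item{} [atom] Worlds related by $Z_0$ have equal labels.
\item{} [forth/back] If $g<h$ and $(w,w')\in Z_{g+1}$, then for each agent $i$, every $i$-successor of either world is matched by an $i$-successor of the other so that the pair lies in $Z_g$.
\end{itemize}
This is an equivalence relation, and it implies $g$-bisimilarity for all $g\le h$. \emph{Bisimilarity}, $\bisim$, is defined with a single relation in place of all the $Z_g$. States are compared at their actual worlds. Two $h$-bisimilar states agree on all formulas of modal depth at most $h$ (Blackburn, de Rijke, and Venema 2001).

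\begin{proposition}[van Ditmarsch, van der Hoek, and Kooi 2007; Bolander and Lequen 2022]\label{prop:update}
Let $h\ge0$, let $s\bisim_{h+\md(\alpha)}t$, and let $\alpha$ be applicable in $s$. Then $\alpha$ is applicable in $t$ and $s\otimes\alpha\bisim_h t\otimes\alpha$. If moreover $s\bisim t$, then $s\otimes\alpha\bisim t\otimes\alpha$.
\end{proposition}

\begin{proof}
Relate $(w,e)$ and $(w',e)$ at level $g$ when $(w,w')\in Z_{g+\md(\alpha)}$. Such $w,w'$ agree on all pre- and postconditions. This gives applicability and [atom], and lets us inherit [forth/back] by copying the event coordinate. For $\bisim$, drop the levels.
\end{proof}

\section{Canonical $b$-Contractions}\label{sec:contr}

Fix $b\ge0$ and a state $s=((W,R,L),w_d)$. Definition~\ref{def:max} is due to Bolander and Burigana (2024), and Definitions~\ref{def:sig} and~\ref{def:can} are due to BBM.

\begin{definition}\label{def:max}
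The \emph{depth} $d(w)$ is the distance from $w_d$ to $w$ along edges of any agents ($\infty$ if $w$ is unreachable), and the \emph{bound} of $w$ is $b(w)=b-d(w)$. We write $y\succ x$ if $b(y)>b(x)\ge0$ and $y\bisim_{b(x)}x$. The set $\Wmax$ of \emph{maximal representatives} consists of the $x$ with $b(x)\ge0$ for which there is no $y\succ x$.
\end{definition}

\begin{definition}\label{def:sig}
An \emph{$h$-signature} $\tau$ consists of a label and, for each agent $i$, a set $\tau_i$ of $(h{-}1)$-signatures, which is empty if $h=0$. The $h$-signature $\sigma_h(w)$ of a world $w$ has label $L(w)$ and, for $h>0$,
\[
\sigma_h(w)_i=\{\sigma_{h-1}(v)\mid wR_iv\}.
\]
We abbreviate $\sigma_{b(w)}(w)$ to $\sigma(w)$.
\end{definition}

A signature is thus a finite tree. Fix any total order $\lessdot$ on signatures; all minima of signatures refer to it.

\begin{definition}\label{def:can}
Let $\sigma^\star_h(y)=\min\{\sigma(z)\mid z\in\Wmax,\ \sigma_h(z)=\sigma_h(y)\}$. The \emph{canonical $b$-contraction} $\can sb$ has actual world $\sigma(w_d)$, gives $\sigma(x)$ the label $L(x)$, and has worlds and edges
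\begin{align*}
W'&=\{\sigma(x)\mid x\in\Wmax\},\\
R'_i&=\{(\sigma(x),\sigma^\star_{b(x)-1}(y))\mid x\in\Wmax,\ b(x)>0,\ xR_iy\}.
\end{align*}
\end{definition}

Lemma~\ref{lem:read} will confirm that the minima used here exist.

\begin{theorem}\label{th:main}
For all states $s,t$ and all $b\ge0$:
\begin{enumerate}
\item $\can sb\bisim_b s$.
\item $s\bisim_b t$ iff $\can sb=\can tb$.
\item If $s\bisim_b t$, then $\can sb$ has at most as many worlds as $t$ and, for each agent $i$, at most as many $i$-edges.
\end{enumerate}
\end{theorem}

We write $\tau|_h$ for the tree $\tau$ \emph{truncated} at height $h$. It has the label of $\tau$, with $(\tau|_0)_i=\varnothing$ and $(\tau|_{h+1})_i=\{\gamma|_h\mid\gamma\in\tau_i\}$. By induction on $h$,
\begin{equation}\label{eq:trunc}
\sigma_k(w)|_h=\sigma_h(w)\quad\text{and}\quad(\tau|_k)|_h=\tau|_h\qquad(h\le k).
\end{equation}
The first lemma, also stated by BBM, is the usual description of bounded bisimilarity by trees. We use it below without mention.

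\begin{lemma}\label{lem:sig}
$x\bisim_h x'$ iff $\sigma_h(x)=\sigma_h(x')$.
\end{lemma}

\begin{proof}
($\Rightarrow$) By induction on $g$, worlds related by $Z_g$ have equal $g$-signatures: [atom] equates the labels and [forth/back] equates the sets. ($\Leftarrow$) Let $Z_g$ be equality of $g$-signatures. These relations are nested by \eqref{eq:trunc}, and they satisfy [atom] and [forth/back] by Definition~\ref{def:sig}.
\end{proof}

For $0\le h\le b$, define the \emph{layer}
\[
N_h=\{\sigma(x)\mid x\in\Wmax,\ b(x)=h\},
\]
and let $N_{\ge h}=N_h\cup\dots\cup N_b$.

\begin{lemma}\label{lem:layers}
Any two $b$-bisimilar states have the same layers.
\end{lemma}

\begin{proof}
A world of bound $h$ is a maximal representative iff no world of smaller depth has the same $h$-signature. Hence
\[
N_h=\{\sigma_h(w)\mid d(w)\le b-h\}\setminus\{\sigma_h(w)\mid d(w)<b-h\}.
\]
By [forth/back], a path of length $r\le b-h$ from the actual world of either state is matched by a path of length $r$ from the actual world of the other. Their endpoints are $(b{-}r)$-bisimilar, so they have the same $h$-signature. Both sets on the right are therefore the same for the two states.
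\end{proof}

\begin{lemma}\label{lem:read}
The layers are disjoint, and they determine $\can sb$ as follows. Its worlds are the signatures in $N_{\ge0}$, each with its own label, and its actual world is the only element of $N_b$. Elements of $N_0$ have no successors. The $i$-successors of $\tau\in N_{h+1}$ are the signatures
\[
\rho_h(\gamma)=\min\{\theta\in N_{\ge h}\mid\theta|_h=\gamma\},\qquad\gamma\in\tau_i,
\]
and these minima exist.
\end{lemma}

\begin{proof}
If $x,z\in\Wmax$ had $\sigma(x)=\sigma(z)$ and $b(x)<b(z)$, truncating at $b(x)$ would give $z\succ x$. So the layers are disjoint. As $w_d$ is the only world of bound $b$, we have $N_b=\{\sigma(w_d)\}$. It remains to describe the edges.

Let $x\in\Wmax$ have bound $h+1$ and let $xR_iy$, so that $b(y)\ge h$. Among the worlds $h$-bisimilar to $y$, take one of largest bound, $z$. Then $b(z)\ge h$, so any $z'\succ z$ would also be $h$-bisimilar to $y$ and have a larger bound. Hence $z\in\Wmax$, and the set defining $\sigma^\star_h(y)$ is non-empty.

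Moreover, every $z\in\Wmax$ with $z\bisim_h y$ has $b(z)\ge h$, since otherwise $y\succ z$. By \eqref{eq:trunc}, the set defining $\sigma^\star_h(y)$ is thus $\{\theta\in N_{\ge h}\mid\theta|_h=\sigma_h(y)\}$, that is, $\sigma^\star_h(y)=\rho_h(\sigma_h(y))$. Finally, as $y$ ranges over the $i$-successors of $x$, the signature $\sigma_h(y)$ ranges over $\sigma(x)_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
1. Write $\sigma'_h$ for $h$-signatures computed in $\can sb$. We show by induction on $h$ that $\sigma'_h(\tau)=\tau|_h$ for all $\tau\in N_{\ge h}$. Both sides have the label of $\tau$, which settles $h=0$. For the step to $h+1$, let $\tau\in N_{k+1}$ with $k\ge h$. Its successors $\rho_k(\gamma)$ lie in $N_{\ge h}$, so by the induction hypothesis and \eqref{eq:trunc},
\[
\sigma'_{h+1}(\tau)_i=\{\rho_k(\gamma)|_h\mid\gamma\in\tau_i\}=\{\gamma|_h\mid\gamma\in\tau_i\}=(\tau|_{h+1})_i.
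\]
Taking $h=b$ and $\tau=\sigma(w_d)$ shows that the two actual worlds have the same $b$-signature.

2. ($\Rightarrow$) is Lemmas~\ref{lem:layers} and~\ref{lem:read}. ($\Leftarrow$) follows from item~1.

3. By item~2, $\can sb=\can tb$. In Definition~\ref{def:can} applied to $t$, the set $W'$ is the image of a set of worlds of $t$ under a function, and $R'_i$ is the image of a set of $i$-edges of $t$ under a function.
\end{proof}

\begin{example}
Take one agent, $b=3$, and a chain of four worlds labelled $p,q,p,q$. Listing children in brackets, their signatures $\sigma(w)$ are $p[q[p[q]]]$, $q[p[q]]$, $p[q]$ and $q$. The last two are truncations of the first two, so $N_1=N_0=\varnothing$. The map $\rho_1$ sends the child $p[q]$ of $q[p[q]]$ back to $p[q[p[q]]]$, and the contraction is a cycle of length two.
\end{example}

The \emph{rooted $b$-contraction} for a total order $<$ on $W$ is obtained by two changes to Definition~\ref{def:can}. Each $\sigma(x)$ becomes the class $\cls x=\{v\in W\mid v\bisim_{b(x)}x\}$, and $\sigma^\star_h(y)$ becomes $\cls z$ for the $<$-least $z\in\Wmax$ with $z\bisim_h y$.

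\begin{corollary}[Bolander and Burigana 2024]
Every rooted $b$-contraction of $s$ is $b$-bisimilar to $s$ and has the fewest worlds and edges among such states.
\end{corollary}

\begin{proof}
Let $x,z\in\Wmax$. Each of $\cls x=\cls z$ and $\sigma(x)=\sigma(z)$ forces $b(x)=b(z)$, by maximality and by disjointness of the layers respectively. So the two equations are equivalent. Choose $\lessdot$ to rank the elements of $N_{\ge0}$ as $<$ ranks their least $\sigma$-preimages in $\Wmax$. By the proof of Lemma~\ref{lem:read}, the worlds $z$ competing to be the target of an edge form a union of fibres of $\sigma$ on $\Wmax$, so the $<$-least one has the $\lessdot$-least signature. Hence $\cls x\mapsto\sigma(x)$ is an isomorphism onto $\can sb$, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Iterative Bound-Deepening Search}

We now recall BBM's planner. For a task $T=(s_0,\mathcal A,\phi_g)$ of size $|T|$, let $\mathsf a=|\mathcal{AG}|$, $\mathsf p=|\mathcal P|$ and $\mathsf o=\md(\phi_g)$, and let $\mathsf c$ be the largest modal depth of an action in $\mathcal A$.

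A \emph{node} is a triple $(t,h,\mu)$ of a state, a bound, and a flag recording that no information has been lost so far. Put
\[
\textsc{Init}(r,h,\mu)=\bigl(\can rh,\ h,\ \mu\wedge(\can rh\bisim r)\bigr).
\]
For $b\ge\mathsf o$, $\textsc{BoundedSearch}(T,b)$ grows a tree breadth-first from the root $\textsc{Init}(s_0,b,\mu_0)$. Here $\mu_0$ is true in BBM's \emph{mixed} variant and false in their \emph{approximate} variant. A node $(t,h,\mu)$ is processed as follows.
\begin{enumerate}
\item If $t\models\phi_g$, return the action sequence leading to the node.
\item Otherwise, for each $\alpha\in\mathcal A$ that is applicable in $t$ and satisfies $h\ge\md(\alpha)+\mathsf o$, form the child $\textsc{Init}(t\otimes\alpha,h',\mu)$. Here $h'=h$ if $\mu$ is true, and $h'=h-\md(\alpha)$ if not.
\item Discard a child if its state is that of a node already in the tree.
\end{enumerate}
The search fails if it runs out of nodes. The planner \textsc{ibds} calls it for $b=\mathsf o,\mathsf o+1,\dots$ until it succeeds.

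Step~3 is the graph-search rule on which BBM's complexity analysis relies. Their pseudocode compares a child only with nodes already taken from the queue. Our soundness and completeness proofs work for either rule, but the time bound needs the one above. Indeed, with $b=0$ and two copies of an action that increments a binary counter stored in the atoms, the weaker rule can put $2^k$ nodes on level $k$ for every $k<2^{\mathsf p}$.

\section{Soundness, Completeness and Complexity}

The following results hold for both variants.

\begin{theorem}[Soundness]\label{th:sound}
Any sequence returned by $\textnormal{\textsc{BoundedSearch}}(T,b)$ is a solution to $T$.
\end{theorem}

\begin{proof}
We claim that if $\pi$ leads to the node $(t,h,\mu)$, then $s_0\otimes\pi$ is defined, $h\ge\mathsf o$, and $t\bisim_h s_0\otimes\pi$, with full bisimilarity if $\mu$ is true. For the root, use Theorem~\ref{th:main}(1). For a child, the test in step~2 gives $h'\ge\mathsf o$, and Proposition~\ref{prop:update} gives $t\otimes\alpha\bisim_{h'}s_0\otimes\pi\otimes\alpha$, with full bisimilarity if $\mu$ is true. Contracting preserves $\bisim_{h'}$, and the flag stays true only if it also preserves $\bisim$. This proves the claim, so $t$ and $s_0\otimes\pi$ agree on $\phi_g$.
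\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
If $T$ has a solution of length at most $\mathsf u$ and $b\ge\mathsf{cu}+\mathsf o$, then $\textnormal{\textsc{BoundedSearch}}(T,b)$ returns a solution.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:update}, $(\mathsf cl+\mathsf o)$-bisimilar states have the same plans of length $l$. Suppose the search returns nothing, so that every node of the tree is processed and fails the goal test. Consider the pairs consisting of a node $(t,h,\mu)$ on some level $k$ and a plan from $t$ of length $l\le\mathsf u-k$. The root provides such a pair. Choose one with $l$ least. Then $l>0$, so the plan has the form $\alpha,\pi$.

Bounds drop by at most $\mathsf c$ per level, so $h\ge b-\mathsf ck\ge\mathsf cl+\mathsf o$. Hence $\alpha$ yields a child with bound $h'\ge\mathsf c(l-1)+\mathsf o$. Its state $t'$ is $h'$-bisimilar to $t\otimes\alpha$, so $\pi$ is a plan from $t'$. Whether or not this child is discarded, the breadth-first tree has a node with state $t'$ on a level at most $k+1$. This contradicts the choice of $l$. So a sequence is returned, and it is a solution by Theorem~\ref{th:sound}.
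\end{proof}

Let $\exp_2^0x=x$ and $\exp_2^{n+1}x=2^{\exp_2^nx}$.

\begin{theorem}[Complexity]\label{th:complexity}
Suppose that duplicates are discarded as in step~3 and that $\lessdot$ can be evaluated in polynomial time, as the lexicographic order can. Then $\textnormal{\textsc{BoundedSearch}}(T,b)$ runs in time $|T|^{O(1)}\exp_2^{b+1}O(\mathsf a+\mathsf p)$.
\end{theorem}

\begin{proof}
Let $m=\mathsf a+\mathsf p$ and $B=\exp_2^{b+1}(2m)$. The number $n_h$ of $h$-signatures satisfies $n_0=2^{\mathsf p}$ and $n_{h+1}=2^{\mathsf p+\mathsf an_h}\ge2n_h$. Since $2m\le2^m$, we have $2mn_0\le2^{2m}$ and $2mn_{h+1}\le2^{2mn_h}$. Therefore $n_0+\dots+n_b\le2n_b\le B$.

Every state in the tree is a canonical $h$-contraction for some $h\le b$. By Theorem~\ref{th:main}(2) it is determined by $h$ and one $h$-signature, and its worlds are themselves signatures of height at most $b$. So there are at most $B$ nodes, each with at most $B$ worlds. Also, an $h$-signature written as a tree has at most $n_h^2\le B^2$ vertices, by induction from $1+\mathsf an_h^3\le4^{\mathsf an_h}\le n_{h+1}^2$.

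Model checking, product update, bisimilarity testing and comparison of states take polynomial time. So does contraction, by computing depths and signatures and following Definition~\ref{def:can}. The total time is thus polynomial in $|T|$ and $B$. Finally, $B^k\le\exp_2^{b+1}(2km)$ for every integer $k\ge1$, by induction on $b$ using $ky\le y^k$ for $y\ge2$.
\end{proof}

Since every call terminates, \textsc{ibds} finds a solution whenever one exists.

\section{Discussion}

Several ingredients above come from earlier work. Bolander and Burigana (2024) already group worlds by bound, transport paths along $b$-bisimulations, and make the observations on bounds used in Lemma~\ref{lem:read}. BBM reuse these tools, and their ordering of signatures follows Bolander, Dissing, and Herrmann (2021). Keeping the representative closest to the root has an older counterpart in minimal cover automata (C\^ampeanu, S\^antean, and Yu 2001). That a canonical form which never enlarges its input must be minimal is a general principle; Costa Martins and Willemse (2026) argue in a related way for simulation equivalences.

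What we add is the description of the contraction by invariant layers, and the observation that with it this principle replaces both earlier minimality arguments. The same description removes the component-by-component comparison of two contractions.

Our soundness and complexity proofs are condensed versions of BBM's arguments, with one count bounding both the number and the size of the states. The completeness proof is different. BBM follow the path of a fixed solution through the search, whereas the argument above also covers the case where a node on that path is discarded as a duplicate.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blackburn, P.; de Rijke, M.; and Venema, Y. 2001. \emph{Modal Logic}. Cambridge University Press.

Bolander, T., and Andersen, M. B. 2011. Epistemic planning for single- and multi-agent systems. \emph{Journal of Applied Non-Classical Logics} 21(1):9--34.

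Bolander, T., and Burigana, A. 2024. Better bounded bisimulation contractions. In \emph{Advances in Modal Logic} 15, 249--267. arXiv:2405.00480.

Bolander, T.; Burigana, A.; and Montali, M. 2025. Depth-bounded epistemic planning. In \emph{Proc.\ KR 2025}, 729--739. Extended version: arXiv:2406.01139.

Bolander, T.; Dissing, L.; and Herrmann, N. 2021. DEL-based epistemic planning for human-robot collaboration: Theory and implementation. In \emph{Proc.\ KR 2021}.

Bolander, T., and Lequen, A. 2022. Parameterized complexity of dynamic belief updates: A complete map. \emph{Journal of Logic and Computation}. doi:10.1093/logcom/exac010.

C\^ampeanu, C.; S\^antean, N.; and Yu, S. 2001. Minimal cover-automata for finite languages. \emph{Theoretical Computer Science} 267:3--16.

Costa Martins, E., and Willemse, T. A. C. 2026. Minimal and canonical quotients for simulation equivalences. arXiv:2606.21450.

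van Ditmarsch, H.; van der Hoek, W.; and Kooi, B. 2007. \emph{Dynamic Epistemic Logic}. Springer.

Yu, Q.; Wen, X.; and Liu, Y. 2013. Multi-agent epistemic explanatory diagnosis via reasoning about actions. In \emph{Proc.\ IJCAI 2013}.

\endgroup
\end{document}
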